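# On the Optimal Complexity of Stochastic Coordinate Descent: Beyond the Sum of Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized coordinate method, CutSync, for smooth strongly convex minimization. It uses partial derivatives only, and needs neither function values nor knowledge of a curvature matrix. With coordinate condition numbers $\kappa_i$, sampling probabilities $p_i$ and batch size $\tau$, the 'NSync method has complexity $\max_i\kappa_i/p_i$, and its accelerated successor has complexity $\max_i\sqrt{\kappa_i}/p_i$. We show that, up to logarithmic factors, the $k$ largest terms can be deleted from the second maximum at an additive price of $k+k^2/\tau$. With the best probabilities, the method needs $\sum_i\min\{i,\sqrt{\kappa_i}\}$ partial derivatives up to logarithmic factors, where $\kappa_1\ge\dots\ge\kappa_n$. This is optimal, up to such factors, for every choice of the $\kappa_i$. It can be of order $n$ when the bounds for accelerated coordinate descent and cutting planes are both of order $n^2$.

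## 1 Introduction

We study the problem
$$\min_{x\in\mathbf R^n}\phi(x),$$
where the smooth, strongly convex function $\phi$ is accessible only through its partial derivatives. An *iteration* evaluates at most $\tau$ partial derivatives at one point. The *cost* of a method is its number of iterations; other computation is not counted.

CutSync repeats the following trial on shifted and rescaled copies of $\phi$. The parameters $m,T$ and the two subroutines are defined in Sections 2 and 3.

> **Algorithm 1 (one trial of CutSync)**
>
> Set $y^1=0$ and $\pi_1=\mathcal N(0,\frac{16}{T}I)$. Draw $s^*$ uniformly from $\{1,\dots,T\}$.
>
> **for** $s=1,\dots,s^*$ **do**
> 1. Let $z^s$ be the mean of $\pi_s$.
> 2. Draw a geometric $t\in\{0,1,\dots\}$ with mean $m$. Take $t$ 'NSync steps from $y^s$, reaching $\tilde y^s$.
> 3. Set $y^{s+1}=\mathrm{Search}(\tilde y^s,z^s)$.
> 4. Set $\pi_{s+1}=\mathrm{Cut}(\pi_s,a^s)$, where $a^s=4\nabla\phi(y^{s+1})$.
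>
> **return** $y^{s^*+1}$

The distribution $\pi_s$ localizes the minimizer, and Cut updates it after reading a sample of the entries of $a^s$. For such a cut to be reliable, the gradient must be small in the well-conditioned coordinates, most of which are not read in that round. Search finds a suitable point without evaluating $\phi$.

**Literature.** Nonuniform serial coordinate descent was analyzed by Nesterov [2]. Richtárik and Takáč [1] treated arbitrary samplings with 'NSync. Accelerated serial methods [2, 3] reached complexity $\sum_i\sqrt{\kappa_i}$ in [4, 5]. Hanzely and Richtárik [6] obtained $\max_i\sqrt{\kappa_i}/p_i$ for arbitrary samplings, and theirs is the closest earlier result.

Cutting plane methods [7] use $\tilde O(n^2)$ partial derivatives. Gladin et al. [8, 9] run a cutting plane method on $k$ variables, with an accelerated method on the others inside it. The two costs then multiply, whereas here they add. Our lower bound is a short deduction from a theorem of Dorn et al. [10].

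Several tools are borrowed. Coupling descent steps with an online learner follows [11], and pairing cutting plane centers with line searches appears in [12]. The Gaussian comparison in Lemma 4 is a PAC-Bayes argument [13]. The covering in Lemma 7 adapts the perceptron argument of [14]. The inner product estimator in Search is that of [15].

## 2 Analysis

We keep the two assumptions of [1].

*Notation.* Let $\hat S$ be a random subset of $[n]$, with $p_i=\mathbf{Prob}(i\in\hat S)>0$ and $\tau=\lceil\sum_ip_i\rceil$. We write $\|h\|_u^2=\sum_iu_ih_i^2$ and $h_{[S]}=\sum_{i\in S}h_ie^i$. Products $p\bullet w$ and inverses $u^{-1}$ are entrywise. The minimizer is $x^*$, and $\delta(x)=\phi(x)-\phi(x^*)$.

**Assumption 1 (ESO).** For some $w>0$ and all $x,h$,
$$\mathbf E\,\phi(x+h_{[\hat S]})\le\phi(x)+\langle\nabla\phi(x),p\bullet h\rangle+\tfrac12\|h\|^2_{p\bullet w}.$$

**Assumption 2 (Strong convexity).** For some $\gamma>0$, $v>0$ and all $x,h$,
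$$\phi(x+h)\ge\phi(x)+\langle\nabla\phi(x),h\rangle+\tfrac\gamma2\|h\|_v^2.$$

Put
$$\kappa_i=\frac{w_i}{\gamma v_i},\qquad L=\sum_i\kappa_i,\qquad \ell=1+\log L.$$
An 'NSync step is $x^+=x-\sum_{i\in\hat S}w_i^{-1}\nabla_i\phi(x)e^i$. It is shown in [1] that
$$\mathbf E\,\delta(x^+)\le\delta(x)-\tfrac12\|\nabla\phi(x)\|^2_{p\bullet w^{-1}}\le\Big(1-\min_i\frac{p_i}{\kappa_i}\Big)\delta(x).\tag{1}$$
This gives the main theorem of [1]: $\max_i(\kappa_i/p_i)\log\frac{\delta(x^0)}{\epsilon\rho}$ steps reach accuracy $\epsilon$ with probability at least $1-\rho$.

We say that Assumption 1 holds in *matrix form* if, for some $M\succeq0$ and all $x,h$,
$$\phi(x+h)\le\phi(x)+\langle\nabla\phi(x),h\rangle+\tfrac12h^TMh,\qquad P\circ M\preceq\mathrm{Diag}(p\bullet w).$$
Here $P_{ij}=\mathbf{Prob}(i,j\in\hat S)$ and $\circ$ is the entrywise product. This is the hypothesis of [6]. Our method does not need to know $M$.

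**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $\hat S$ is serial ($|\hat S|=1$), or that $\hat S$ is arbitrary and Assumption 1 holds in matrix form. Let $\Theta_k$ be the $(k+1)$-th largest of the numbers $\sqrt{\kappa_i}/p_i$, let $\Theta_n=0$, and set*
$$K^*=\min_{0\le k\le n}\Big\{\Theta_k+k+\frac{k^2}{\tau}\Big\}.$$
*For $0<\epsilon<\delta(x^0)$ and $0<\rho<1$, CutSync finds $x$ with $\mathbf{Prob}(\delta(x)\le\epsilon)\ge1-\rho$ within*
$$O\Big(\ell^5K^*\Big\lceil\log\frac{\delta(x^0)}{\epsilon\rho}\Big\rceil\Big)$$
*iterations. The implied constant is absolute.*

The term $k=0$ is the rate of [6], so $K^*\le\Theta_0\le\max_i\kappa_i/p_i$. Besides drawing from $\hat S$, CutSync selects coordinates of its own, and all these queries are counted. The proof occupies this section and the next.

**Change of variables.** Rescale the coordinates so that $\gamma v_i=1$ and $w=\kappa$. Taking $h=te^i$ in Assumption 1 gives
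$$\phi(x+te^i)\le\phi(x)+t\nabla_i\phi(x)+\tfrac12\kappa_it^2.\tag{2}$$
Hence $\kappa_i\ge1$ and $L\ge n$. Write $x+h$ as the convex combination of the points $x+(L/\kappa_i)h_ie^i$ with weights $\kappa_i/L$. Then (2) shows that $\phi$ is $L$-smooth, so
$$\tfrac12\|x-x^*\|^2\le\delta(x)\le\tfrac L2\|x-x^*\|^2,\qquad \tfrac1{2L}\|\nabla\phi(x)\|^2\le\delta(x)\le\tfrac12\|\nabla\phi(x)\|^2.\tag{3}$$

**Parameters.** Let $k$ attain $K^*$ and put $\Theta=\Theta_k$. Let $H$ contain the $k$ coordinates with the largest $\sqrt{\kappa_i}/p_i$. Define
$$m=\max\{1,\lceil\sqrt{\Theta/\tau}\rceil\},\qquad N=\lceil\Theta/m\rceil+k,\qquad J=\lceil C\ell\rceil,$$
$$\zeta=2^{-J},\qquad T=10^8NJ,\qquad\theta=256/T.$$
We write "poly" for a quantity bounded by $(2L)^{O(1)}$ independently of $C$. Since $K^*\le n+n^2$, the numbers $m,N,\tau$ are poly. Take the absolute constant $C\ge2$ so large that $T\zeta\le10^{-4}$ and every term $\mathrm{poly}\cdot\zeta^2$ below is at most $\zeta/2$.

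The definitions give
$$(m-1)\tau\le2N,\qquad mN+N^2/\tau=O(K^*).\tag{4}$$
The first bound follows from $m(m-1)\tau\le2(m-1)^2\tau\le2\Theta$. The second follows from $m^2\tau\ge\Theta$ and $mk\le k+\Theta+k^2/\tau$.

Finally, set
$$\Gamma(x)=m\|\nabla\phi(x)\|^2_{p\bullet\kappa^{-1}},\qquad r_j=\begin{cases}mp_j,&j\notin H,\\10^{10}L^2,&j\in H.\end{cases}$$
We have $\kappa_j\le\Theta^2p_j^2$ outside $H$, and $\log_+(mp_j)\le(m-1)p_j$. Therefore
$$\sum_{j\notin H}\frac{(\nabla_j\phi(x))^2}{r_j}\le N^2\Gamma(x),\qquad\sum_j\log_+r_j\le\frac T8,\qquad\sum_j\min\{1,r_j\}\le k+m\tau.\tag{5}$$

**The cuts.** Let $\sigma^2=16/T$ and $V=10^{-5}T^2$. In round $s$, Cut sets $q_j^s=1$ if
$$r_j\ge1,\qquad\text{or}\qquad|z_j^s|>\sigma,\qquad\text{or}\qquad\sum_{t<s}(\hat a_j^t)^2>V/T,$$
and $q^s_j=r_j$ otherwise. It reads each entry $a^s_j$ independently with probability $q_j^s$. It puts $\hat a_j^s=a_j^s/q_j^s$ if the entry was read, and $\hat a_j^s=0$ if not. The new distribution is
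$$\pi_{s+1}\propto e^{-f_s}\pi_s,\qquad f_s(u)=(1+\langle\hat a^s,u-z^s\rangle)_+.$$

**Lemma 4.** *Run Cut for $T$ rounds on any random vectors $a^s$, each determined before Cut draws its sample in round $s$. Then $\|z^s\|\le8$. If $\mathbf E\sum_s\|a^s\|^2_{r^{-1}}\le V$, the expected number of entries read is at most $T(5T+k+m\tau)$, and every fixed $u$ with $\|u\|^2\le2$ satisfies*
$$\mathbf E\sum_{s=1}^T(1-\langle a^s,z^s-u\rangle)_+\ge T/16.$$

*Proof.* Each $\pi_s$ is log-concave. By Grünbaum's inequality [16, Lemma 5.12], every closed halfspace containing its mean has mass at least $1/e$. Let $Z_s=\int\exp(-\sum_{t<s}f_t)\,d\pi_1$. The inequality, applied to $\{f_s\le1\}$ and $\{f_s\ge1\}$, gives
$$e^{-2}\le Z_{s+1}/Z_s\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.$$

We use the Gibbs inequality $-\log\int e^{-f}d\pi_1\le\mathrm{KL}(\nu\|\pi_1)+\int f\,d\nu$ twice. First take $\nu=\pi_s$ and $f=-\langle z^s,\cdot\rangle/\sigma^2$. This yields
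$$\frac{\|z^s\|^2}{2\sigma^2}\le\mathrm{KL}(\pi_s\|\pi_1)\le-\log Z_s\le2T.$$
Thus $\|z^s\|\le8$, and at most $4T$ entries of $z^s$ exceed $\sigma$ in absolute value. Since $q_j^s\ge\min\{1,r_j\}$,
$$\mathbf E\sum_{s,j}\frac{(\hat a_j^s)^2}{\max\{1,r_j\}}\le V.\tag{6}$$
So, in expectation, at most $T$ coordinates with $r_j<1$ ever pass the threshold $V/T$. With (5), this bounds the number of entries read.

Next take $f=\sum_sf_s$. Let $\nu$ be Gaussian with mean $u$ and independent coordinates of variance $\sigma^2/\max\{1,r_j\}$. Then
$$\mathrm{KL}(\nu\|\pi_1)\le\frac{\|u\|^2}{2\sigma^2}+\frac12\sum_j\log_+r_j\le\frac T8.$$
Write $\xi^s=\hat a^s-a^s$. As $-\log Z_{T+1}\ge T/4$, we get
$$\frac T8\le\sum_s\Big[(1-\langle a^s,z^s-u\rangle)_++|\langle\xi^s,u\rangle|+|\langle\xi^s,z^s\rangle|+\sigma\Big(\sum_j\frac{(\hat a_j^s)^2}{\max\{1,r_j\}}\Big)^{1/2}\Big].\tag{7}$$

By (6) and Cauchy–Schwarz, the fourth terms have expected sum at most $\sigma\sqrt{TV}=4\sqrt V$. Given the past and $a^s$, the entries of $\xi^s$ are independent and centered, and they vanish where $|z_j^s|>\sigma$. Hence $\langle\xi^s,z^s\rangle$ has conditional variance at most $\sigma^2\|a^s\|^2_{r^{-1}}$. The third terms therefore also contribute at most $4\sqrt V$.

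Only pairs $(s,j)$ with $q_j^s<1$ affect the second terms. Call such a pair *small* if $(a_j^s/r_j)^2\le V/T$, and *large* otherwise.

- For each $j$, the threshold rule keeps the sum of $(\hat a_j^s)^2$ over small pairs at most $2V/T$. The small parts of the $\langle\xi^s,u\rangle$ thus have total second moment at most $4V/T$. They contribute at most $2\sqrt V$.
- For each $j$, at most one large pair is read, and conditionally $\mathbf E|\xi_j^s|\le2\mathbf E|\hat a_j^s|$. By (6), the large parts contribute at most
$$2\sum_{j:\,r_j<1}|u_j|\Big(\mathbf E\sum_s(\hat a_j^s)^2\Big)^{1/2}\le2\sqrt{2V}.$$

The errors in (7) have expected total at most $13\sqrt V\le T/16$. ∎

The next lemma is proved in Section 3.

**Lemma 5.** *Let $y,z$ lie within distance $20$ of $x^*$. Computing $x=\mathrm{Search}(y,z)$ has expected cost $O(J^2(m+J+T/\tau))$. Put*
$$g=\nabla\phi(x),\qquad\bar x=y+\theta(z-y),\qquad\eta=\theta N\sqrt{\Gamma(x)/T}+\zeta,\qquad R=\phi(y)-\phi(x)+\eta.$$
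*There is a random variable $W\ge0$ with $\mathbf EW=2\Gamma(y)$ such that, with probability at least $1-2\zeta$,*
$$\|g\|\le21L,\qquad R\ge0,\qquad\langle g,x-\bar x\rangle\le\eta,\qquad\Gamma(x)\le2000(J^2R+W)+\zeta.\tag{8}$$

**Lemma 6.** *If $\delta(0)\le1$, then with probability at least $1/64$, Algorithm 1 returns a point with $\delta\le1/4$ within $O(\ell^4K^*)$ iterations.*

*Proof.* For the analysis, run all $T$ rounds with the following change. The run *halts* in round $s$ if $\delta(\tilde y^s)>200$ or if (8) fails. In that round and all later ones, Cut receives $a^s=0$. Earlier rounds are *live*. The *started* rounds are the live ones together with the halting round, if any.

By (3), $\|x^*\|^2\le2$. By (3) and Lemma 4, the hypothesis of Lemma 5 holds whenever $\delta(\tilde y^s)\le200$.

*Step 1: the gradients are small.* By (1), an 'NSync step from $x$ decreases $\phi$ by at least $\Gamma(x)/(2m)$ in expectation. The geometric law satisfies $\mathbf{Prob}(t>i)=m\,\mathbf{Prob}(t=i)$. Hence, conditionally on the past of a started round,
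$$\mathbf E[\phi(y^s)-\phi(\tilde y^s)]\ge\tfrac12\mathbf E\,\Gamma(\tilde y^s).$$
Define $X=\mathbf E\sum_{\rm live}\Gamma(y^{s+1})$ and $Y=\mathbf E\sum_{\rm live}\eta_s$. Both are finite by (8). Let $y^{\rm end}$ be $\tilde y^s$ if the run halts in round $s$, and $y^{T+1}$ otherwise. Telescoping gives
$$\mathbf E\,\delta(y^{\rm end})+\tfrac12\mathbf E\sum_{\rm started}\Gamma(\tilde y^s)+\mathbf E\sum_{\rm live}R_s\le1+Y.\tag{9}$$
From (8), (9) and Cauchy–Schwarz,
$$X\le2001J^2(1+Y),\qquad Y\le\theta N\sqrt X+T\zeta\le2\cdot10^{-4}\sqrt{1+Y}+10^{-4}.$$
So $Y\le10^{-3}$ and $X\le2004J^2$. By (5) and (8),
$$\mathbf E\sum_s\|a^s\|^2_{r^{-1}}\le16N^2X+16\cdot21^2\cdot10^{-10}\,T\le V.$$
By (9) and Markov's inequality, the run halts with probability at most $(1+Y)/200+2T\zeta\le0.01$.

*Step 2: many rounds succeed.* In a live round, write $x=y^{s+1}$, $y=\tilde y^s$ and $z=z^s$. Convexity and (8) give
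$$\begin{aligned}\theta\langle g,z-x^*\rangle&=\langle g,\bar x-x\rangle+(1-\theta)\langle g,x-y\rangle+\theta\langle g,x-x^*\rangle\\&\ge-\eta_s-R_s+\theta\,\delta(x).\end{aligned}$$
Since $a^s=4g$,
$$(1-\langle a^s,z^s-x^*\rangle)_+\le\mathbf 1[\delta(y^{s+1})\le1/4]+4(\eta_s+R_s)/\theta.$$
In every other round the left side equals $1$. Lemma 4 with $u=x^*$, together with (9), now yields
$$\mathbf{Prob}\big(s^*\text{ is live and }\delta(y^{s^*+1})\le\tfrac14\big)\ge\frac1{16}-0.01-\frac{1+2Y}{64}\ge\frac1{32}.$$
On this event the actual run agrees with the modified one through round $s^*$.

*Step 3: the cost.* An 'NSync step costs at most two iterations in expectation. By Lemmas 4 and 5 and by (4), the modified run has expected cost
$$O\big(TJ^2(m+J+T/\tau)\big)=O\big(J^4(mN+N^2/\tau)\big)=O(\ell^4K^*).$$
Its cost exceeds $64$ times its mean with probability at most $1/64$. ∎

*Proof of Theorem 3.* CutSync works in epochs. At the current point $y$, it computes $g=\nabla\phi(y)$ and stops if $g=0$. Otherwise, for each
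$$\Delta=2^{-i-1}\|g\|^2,\qquad i=0,\dots,\lfloor\log_2L\rfloor,$$
it runs a trial on $u\mapsto\phi(y+\sqrt\Delta\,u)/\Delta$, aborting at the cost limit of Lemma 6. This function satisfies the same assumptions as $\phi$. By (3), one of these values has $\Delta/2<\delta(y)\le\Delta$. With probability at least $1/64$, its trial yields a candidate with $\delta\le\delta(y)/2$. Such a candidate lies within $2\|g\|$ of $y$, so candidates outside this ball are discarded.

It remains to combine $y$ and the candidates without function values. Given two points of the ball, bisect the segment between them $t$ times, using the sign of the directional derivative. The gradient has norm at most $3L\|g\|$ on the ball. So the resulting point is worse than the better endpoint by at most
$$12L\|g\|^22^{-t}\le24L^22^{-t}\delta(y).$$
With $t=O(\ell)$, merging all the points in turn loses at most $\delta(y)/256$. The next point $y^+$ therefore satisfies
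$$\mathbf E\,\delta(y^+)\le\Big(1-\frac1{128}+\frac1{256}\Big)\delta(y)=\Big(1-\frac1{256}\Big)\delta(y).$$

Summing $1\le\Theta p_j$ over $j\notin H$ gives $n\le k+\Theta\tau$. A full gradient thus costs $O(K^*)$, and an epoch costs $O(\ell^5K^*)$. By Markov's inequality, $\lceil256\log\frac{\delta(x^0)}{\epsilon\rho}\rceil$ epochs suffice. ∎

## 3 Nonuniform samplings and the search step

**The sample.** Search first draws a multiset $B$ of coordinates. Each $j$ has $m$ independent chances to enter $B$, each with probability $p_j$. Let $U$ have one column $e^j/\sqrt{\kappa_j}$ for each element $j$ of $B$, and put
$$\hat\Gamma(x)=\|U^T\nabla\phi(x)\|^2.$$
Then $\mathbf E|B|\le m\tau$ and $\|U\|^2\le m$. For fixed $x$, we have $\mathbf E\hat\Gamma(x)=\Gamma(x)$. The output of Search depends on $B$, however, so we need a bound that is uniform in $x$.

**Lemma 7.** *Fix $y$, and let $D(x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. With probability at least $1-\zeta$, every $x$ with $\|\nabla\phi(x)-\nabla\phi(y)\|\le1/\zeta$ satisfies*
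$$\Gamma(x)\le2000\big(J^2D(x)+\hat\Gamma(x)+\Gamma(y)+\hat\Gamma(y)\big)+\zeta.$$

*Proof.* Put $b_j(x)=(\nabla_j\phi(x)-\nabla_j\phi(y))/\sqrt{\kappa_j}$. For $A\subseteq[n]$, let $p(A)=\sum_{j\in A}p_j$, and let $\#A$ count the elements of $B$ in $A$. Independence gives $\mathbf Ee^{-\#A}\le e^{-mp(A)/2}$.

Consider the scales $\lambda=2^i$ for integers $|i|\le J$. A *move* at scale $\lambda$ adds a vector $\pm\lambda e^j/\sqrt{\kappa_j}$. For a point $u$ reached from $y$ in $t$ moves, let $A=\{j:|b_j(u)|\ge2\lambda\}$. By Markov's inequality,
$$mp(A)\le2\#A+4Jt\tag{10}$$
fails with probability at most $e^{-2Jt}$. For $t=0$ it cannot fail, since $A$ is empty. So (10) holds for all scales and all sequences of moves, except with probability
$$(2J+1)\sum_{t\ge1}(2ne^{-2J})^t\le\zeta.$$

Assume this event, and fix $x$ and $\lambda$. The function $u\mapsto\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$ is nonnegative and equals $D(x)$ at $y$. If $|b_j(u)-b_j(x)|>\lambda$, then by (2) a move in coordinate $j$ decreases it by at least $\lambda^2/2$. Hence at most $2D(x)/\lambda^2$ moves lead from $y$ to a point $u$ with $\|b(u)-b(x)\|_\infty\le\lambda$. For this point, (10) implies
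$$m\,p\{j:|b_j(x)|\ge3\lambda\}\le2\#\{j:|b_j(x)|\ge\lambda\}+8JD(x)/\lambda^2.\tag{11}$$

Every real $b$ with $|b|\le1/\zeta$ satisfies
$$b^2\le9\zeta^2+\sum_\lambda36\lambda^2\,\mathbf 1[|b|\ge3\lambda],\qquad\sum_\lambda\lambda^2\,\mathbf 1[|b|\ge\lambda]\le\tfrac43b^2.$$
Multiplying (11) by $36\lambda^2$ and summing over the scales therefore gives
$$m\|b(x)\|_p^2\le9m\tau\zeta^2+96\sum_{j\in B}b_j(x)^2+864J^2D(x).$$
The claim follows from $\Gamma(x)\le2\Gamma(y)+2m\|b(x)\|_p^2$ and $\sum_{j\in B}b_j(x)^2\le2\hat\Gamma(x)+2\hat\Gamma(y)$. ∎

*Definition of Search and proof of Lemma 5.* Let $d=z-y$, so that $\|d\|\le40$. For $\alpha\in[0,\theta]$, let $c(\alpha)$ minimize the $1$-strongly convex function
$$\psi_\alpha(c)=\phi(y+\alpha d+Uc)+\tfrac12\|c\|^2.$$
By strong convexity, $c(\alpha)$ is Lipschitz in $\alpha$ with constant $L\|U\|\|d\|$, which is poly. By (3), $\delta(y+\alpha d)\le200L$. Thus $\psi_\alpha(0)-\min\psi_\alpha\le200L$, and $\|\nabla\phi\|\le20L$ at $y+\alpha d+Uc(\alpha)$.

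*Step 1: computing $c(\alpha)$.* A partial derivative of $\psi_\alpha$ requires one partial derivative of $\phi$. We run 'NSync on $\psi_\alpha$ from $0$, long enough to come within $\zeta^2$ of $c(\alpha)$ with probability at least $1-\zeta^2$.

In the serial case we sample one coordinate uniformly. By (2), the ESO holds with all parameters equal to $2$. By (1), $O(|B|J)$ steps suffice, at expected cost $O(mJ)$.

In the matrix case, $M_{jj}\le\kappa_j$. Since $P\succeq pp^T$, the Schur product theorem also gives $M\preceq\mathrm{Diag}(\kappa\bullet p^{-1})$. Thus $M^{1/2}UU^TM^{1/2}$ is a sum of independent positive semidefinite matrices of norm at most $1$, and its mean is at most $mI$. For such a sum, the matrix Chernoff bound [17, Theorem 1.1] gives
$$\mathbf{Prob}(\lambda_{\max}\ge t)\le n(em/t)^t\qquad(t\ge m).$$
So, with probability at least $1-\zeta^2$,
$$G:=I+U^TMU\preceq\beta I,\qquad\beta=1+6m+3J.$$
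The matrix $G$ bounds the curvature of $\psi_\alpha$ and has diagonal entries at most $2$. Let $S$ contain each coordinate independently with probability $1/\beta$. Then
$$\mathbf E\,h_{[S]}^TGh_{[S]}\le\beta^{-2}h^TGh+2\beta^{-1}\|h\|^2\le3\beta^{-1}\|h\|^2.$$
This is the ESO with all parameters equal to $3$. By (1), $O(\beta J)$ steps suffice. Their expected cost is $O(J(\beta+\mathbf E|B|/\tau))=O(J(m+J))$.

*Step 2: estimating $\langle g,d\rangle$ at a point with gradient $g$.* Let $F=\{j:r_j<1\}$. By (5), at most $k+m\tau$ coordinates lie outside $F$, and we read them all. If $d_{[F]}\ne0$, draw $j\in F$ with probability $d_j^2/\|d_{[F]}\|^2$. The variable $\|d_{[F]}\|^2g_j/d_j$ has mean $\langle g_{[F]},d\rangle$ and second moment at most $1600\|g_{[F]}\|^2$. The median of $O(J)$ averages of $O(T)$ copies therefore has error at most $\|g_{[F]}\|/\sqrt T$, with probability at least $1-\zeta^2$. The cost is $O(m+JT/\tau)$.

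*Step 3: bisection.* Start with the interval $[0,\theta]$ and repeat the following $2J$ times. At the midpoint $\alpha$, compute an approximation $c$ of $c(\alpha)$ by Step 1. Then estimate $\langle\nabla\phi(y+\alpha d+Uc),d\rangle$ by Step 2. Keep the left half if the estimate is nonnegative, and the right half otherwise. Search returns the last computed point $x=y+\alpha d+Uc$.

The expected cost is as claimed. All the guarantees above hold together with probability at least $1-(4J+1)\zeta^2\ge1-\zeta$. Assume that they do, and let $g=\nabla\phi(x)$. Then $\|g\|\le21L$ and $\|U^Tg+c\|\le\mathrm{poly}\cdot\zeta^2$, so
$$\langle g,Uc\rangle\le-\hat\Gamma(x)+\zeta/2.\tag{12}$$

The final interval has length at most $\zeta^2$, and $\alpha$ is one of its ends. If its left end is $0$, then $\alpha\le\zeta^2$. Otherwise the left end had a negative estimate, at a point within $\mathrm{poly}\cdot\zeta^2$ of $x$. In both cases,
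$$\alpha\langle g,d\rangle\le\theta\|g_{[F]}\|/\sqrt T+\zeta/2.$$
The same reasoning at the right end gives the same bound for $(\alpha-\theta)\langle g,d\rangle$. By (5), $\|g_{[F]}\|\le N\sqrt{\Gamma(x)}$. Adding (12), we obtain
$$\langle g,x-y\rangle+\hat\Gamma(x)\le\eta,\qquad\langle g,x-\bar x\rangle+\hat\Gamma(x)\le\eta.$$
The second inequality gives $\langle g,x-\bar x\rangle\le\eta$. The first says that $R\ge D(x)+\hat\Gamma(x)\ge0$. Since $\|g-\nabla\phi(y)\|\le41L\le1/\zeta$, Lemma 7 gives the last part of (8), with $W=\Gamma(y)+\hat\Gamma(y)$. ∎

## 4 Optimal probabilities

We now choose the probabilities, and show that the resulting bound is optimal among all methods up to logarithmic factors.

**Serial setting.** Order the coordinates so that $\kappa_1\ge\dots\ge\kappa_n$, and define
$$Q=\sum_{i=1}^n\min\{i,\sqrt{\kappa_i}\},\qquad p_i^*=\frac{\min\{i,\sqrt{\kappa_i}\}}{Q}.$$

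**Theorem 8.** *Fix any sampling and any $w,\gamma,v$ with all $\kappa_i\ge1$. Consider the functions satisfying Assumptions 1 and 2.*

*(i) CutSync, run with the serial sampling $p^*$, reaches accuracy $\epsilon$ with probability at least $1-\rho$ using $O\big(\ell^5Q\lceil\log\frac{\delta(x^0)}{\epsilon\rho}\rceil\big)$ partial derivatives.*

*(ii) Suppose that a randomized method with a fixed query budget achieves $\delta(x)\le\delta(0)/(16n^2)$ with probability at least $2/3$ on each such function. Then its budget is at least $Q/(8192(1+\log n))$. This holds even if it may also query function values.*

*Proof.* (i) By (2), every serial sampling satisfies Assumption 1 with the same $w$. Let $k$ be the largest index with $\sqrt{\kappa_k}\ge k$. Then
$$Q=\frac{k(k+1)}2+\sum_{i>k}\sqrt{\kappa_i},$$
and $\sqrt{\kappa_i}/p_i^*=Q$ for $i>k$. So $K^*\le Q+k+k^2\le3Q$, and Theorem 3 applies.

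(ii) We use [10, Corollary 2.4], with strong convexity constant and radius equal to $1$. It concerns quadratics $f$ on $\mathbf R^d$ with $I\preceq\nabla^2f\preceq\kappa I$ and minimizer in the unit ball. It states that a randomized method reaching accuracy $1/32$ with probability $2/3$ on all of them needs at least $d\min\{d,\sqrt\kappa\}/4096$ function values.

Fix $d\le n$ and take $\kappa=\min\{\kappa_d,d^2\}$. In the rescaled variables, set
$$\phi(x)=f(x_1,\dots,x_d)+\tfrac12\sum_{j>d}x_j^2.$$
This function satisfies both assumptions for every sampling, with $M=\mathrm{Diag}(\kappa_1,\dots,\kappa_n)$. It has $\delta(0)\le n^2/2$. Each partial derivative of a quadratic is a central difference of two values. Hence the budget is at least $d\min\{d,\sqrt{\kappa_d}\}/8192$. Divide by $d$ and sum over $d$. ∎

**Parallel setting.** Suppose that the curvature of $\phi$ is bounded by a matrix $M\preceq\omega\,\mathrm{Diag}(M)$. This holds for the regularized least squares problems of [1] with at most $\omega$ nonzeros per row. Form $Q$, $p^*$ and $k$ as above from the numbers $M_{ii}/(\gamma v_i)$.

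For an integer $\tau\le1/(\omega\max_ip_i^*)$, include each coordinate independently with probability $p_i=\tau p_i^*$. Then
$$P\circ M\preceq\mathrm{Diag}\big(p_i(1+\omega p_i)M_{ii}\big),$$
so Assumption 1 holds in matrix form with $w_i=2M_{ii}$. Since $k=Qp_k^*\le Q/\tau$ and $k^2\le2Q$, we get $K^*\le5Q/\tau$. The speedup is therefore linear in this range of $\tau$. By the proof of Theorem 8(ii), the iteration count is optimal up to logarithmic factors over the problems with the given $\omega$ and diagonal of $M$.

## 5 Examples

The table compares bounds on the number of partial derivatives, omitting constants and logarithms. In profile A, $\kappa_i=n^3$ for $i\le\sqrt n$ and $\kappa_i=2$ otherwise. In profile B, $\kappa_i=(n/i)^4$. The nested scheme uses accelerated coordinate descent as its inner method.

| Method | Bound | A | B |
|---|---|---|---|
| 'NSync, best probabilities [1] | $\sum_i\kappa_i$ | $n^{7/2}$ | $n^4$ |
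| Accelerated, best probabilities [4–6] | $\sum_i\sqrt{\kappa_i}$ | $n^2$ | $n^2$ |
| Cutting planes [7] | $n^2$ | $n^2$ | $n^2$ |
| Nested scheme [8, 9] | $\min_k(k+1)\big(k+\sum_{i>k}\sqrt{\kappa_i}\big)$ | $n^{3/2}$ | $n^2$ |
| CutSync, and the lower bound | $\sum_i\min\{i,\sqrt{\kappa_i}\}$ | $n$ | $n^{4/3}$ |

These are bounds on oracle complexity. The means $z^s$ are integrals of explicit log-concave densities and require no queries, but we have not analyzed the arithmetic needed to compute them. We have also not optimized the constants or the factor $\ell^5$. When $Q$ is comparable to $\sum_i\sqrt{\kappa_i}$, the methods of [4, 5] avoid that factor, and Theorem 8(ii) shows that they are then already nearly optimal.
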